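\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Separating the generalized CQ methods]
{Separating the generalized CQ methods for nonexpansive mappings by
vanishing parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
He and Shi allowed the cut in the CQ method to be replaced by any
closed convex subset of it that contains the fixed points. For the
resulting generalized methods they showed that convergence passes
along the chain CQ $\Rightarrow$ monotone Q $\Rightarrow$ monotone C
$\Leftrightarrow$ monotone CQ. For each method and each real Hilbert
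space, we characterize the sequences $\{\alpha_n\}\subset(0,1]$ of Mann
parameters that give strong convergence for all nonexpansive mappings
with a fixed point and all choices of the subsets. In this sense,
neither one-way implication can be reversed in dimension at least four.
There the condition for the CQ method is $\sum\alpha_n^2=\infty$, while
for nonincreasing parameters the condition for the monotone methods is
$\sum\alpha_n/\log(n+2)=\infty$. The logarithm disappears in dimension
three, and the four conditions coincide in dimensions one and two. The
counterexamples are affine contractions with specially chosen subsets.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H\neq\{0\}$ is a real Hilbert space, $C\subset H$ is
nonempty, closed and convex, and $T:C\to C$ is nonexpansive, that is,
$\|Tx-Ty\|\le\|x-y\|$ on $C$. The fixed point set $F(T)$ is assumed to
be nonempty, and $P_K$ denotes the metric projection onto $K$. The
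parameters $\alpha_n$, $n\in\N=\{0,1,\dots\}$, always lie in $(0,1]$.

Mann's iteration $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$ converges weakly
when $\sum\alpha_n(1-\alpha_n)=\infty$ \cite{Reich}. To obtain strong
convergence, one can follow an idea of Haugazeau \cite{Haug} and project
$x_0$ onto outer approximations of $F(T)$. Given $x_0,x_n\in C$, put
\begin{equation}\label{sets}
\left\{\begin{array}{l}
y_n=(1-\alpha_n)x_n+\alpha_nTx_n,\\
C_n=\{z\in C:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle z-x_n,x_n-x_0\rangle\ge0\}.
\end{array}\right.
\end{equation}
Nakajo and Takahashi \cite{NT} took $x_{n+1}=P_{C_n\cap Q_n}x_0$.
Variants that retain the earlier sets are due to Takahashi, Takeuchi and
Kubota \cite{TTK} and to Su and Qin \cite{SQ}. He and Shi \cite{HS}
unified these schemes by using at each step an \emph{arbitrary} closed
convex set $C_n^*$ with
\[
F(T)\subset C_n^*\subset C_n .
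\]
Up to indexing, their four generalized methods
\cite[Theorems 8.3--8.6]{HS} are
\[
\begin{array}{lll}
\text{CQ:}&x_{n+1}=P_{C_n^*\cap Q_n}x_0;&\\[2pt]
\text{monotone Q:}&x_{n+1}=P_{C_n^*\cap Q_0\cap\dots\cap Q_n}x_0;&\\[2pt]
\text{monotone C:}&x_{n+1}=P_{C_n^*}x_0,&C_{n+1}^*\subset C_n^*;\\[2pt]
\text{monotone CQ:}&x_{n+1}=P_{C_n^*\cap Q_n}x_0,&
C_{n+1}^*\subset C_n^*\cap Q_n.
\end{array}
\]
These names will always refer to the generalized methods. Borrowing the
terminology of \cite{HS}, we call a method TRUE for $\{\alpha_n\}$ in
$H$ if $x_n\to P_{F(T)}x_0$ strongly for all $C$, $T$, $x_0$ and all
admissible sets $C_n^*$.

\begin{theorem}[see {\cite[Section 8]{HS}}]
If $\inf_n\alpha_n>0$, then the four methods are TRUE.
\end{theorem}

\begin{remark}
He and Shi deduce the last three cases from the first through the
implications
\begin{equation}\label{chain}
\text{CQ}\ \Rightarrow\ \text{monotone Q}\ \Rightarrow\
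\text{monotone C}\ \Leftrightarrow\ \text{monotone CQ}.
\end{equation}
These implications do not use the assumption $\inf_n\alpha_n>0$. Once
that assumption is dropped, it makes sense to ask whether the first two
can be improved to equivalences.
\end{remark}

We answer this question by finding a necessary and sufficient condition
for each method to be TRUE. The conditions depend on the dimension.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|c|c}
&\dim H\le2&\dim H=3&\dim H\ge4\\\hline
\text{CQ}&\sum\alpha_n=\infty&\sum\alpha_n^2=\infty&
\sum\alpha_n^2=\infty\\
\text{monotone Q}&\sum\alpha_n=\infty&\sum\alpha_n=\infty&
\text{Theorem \ref{main}(ii)}\\
\text{monotone C, monotone CQ}&\sum\alpha_n=\infty&\sum\alpha_n=\infty&
\text{Theorem \ref{main}(iii)}
\end{array}
\]
For nonincreasing $\{\alpha_n\}$, the last two conditions in the right
column both reduce to
\begin{equation}\label{logtest}
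\sum_{n=0}^\infty\frac{\alpha_n}{\log(n+2)}=\infty .
\end{equation}
For general sequences the three conditions in that column are different.
For example, with $\alpha_n=1/(n+1)$ the monotone methods always
converge, but the CQ method can fail in $\R^3$. With
$\alpha_n=1/((n+2)\log(n+2))$ all four can fail for an affine
contraction of $\R^4$, although Mann's iteration converges.

The closest earlier results that we know give sufficient conditions.
Chancelier \cite{Chan} obtained convergence of the schemes of \cite{NT}
and \cite{TTK} from common hypotheses. For a scheme of the type in
\cite{TTK}, Kimura and Takahashi \cite{KT} needed only
$\limsup_n\alpha_n>0$, in our notation. The sufficiency of
$\sum\alpha_n^2=\infty$ follows readily from the estimates of Bauschke
and Combettes \cite{BC}, and we do not regard it as new. Our sufficient
conditions cover the original schemes of \cite{NT,TTK,SQ}. Our examples
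in $\R^3$ and $\R^4$ use the freedom to choose $C_n^*$, by adding one
half-space per step, so they are not counterexamples to those original
schemes.

The logarithm has the following source. An orbit of a monotone method
has finite $2$-variation, and if it does not converge to $P_{F(T)}x_0$,
then the partial sums of $\sum\alpha_n$ are controlled by Riemann sums
for the line integral of $T-I$ along it. This is the borderline case of
Young's integration theory \cite{Young}.

Section 2 contains the lemmas and Section 3 the main theorem. Series
tests are derived in Section 4, and low dimensions are treated in
Section 5. In Section 6 we return to \eqref{chain}.

\section{Preliminaries and lemmas}

We use two standard facts. The set $F(T)$ is closed and convex. Also,
$I-T$ is demiclosed at zero \cite{Browder}: if $z_n\in C$ converges
weakly to $z$ and $z_n-Tz_n\to0$, then $z\in F(T)$. Put
\[
\psi(\tau)=\tau\log(e/\tau)\quad(0<\tau\le1),\qquad\psi(0)=0 .
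\]
This function is increasing, and $\psi(\tau)\le2\sqrt\tau$. A
\emph{chain} is a finite sequence $n_0<\dots<n_m$ in $\N$. An
\emph{orbit} of a method is a sequence that it generates for some
admissible choice of the sets $C_n^*$.

\begin{lemma}\label{orbits}
A sequence $\{x_n\}\subset C$ is an orbit
\begin{enumerate}
\item[(i)] of the CQ method if and only if $F(T)\subset Q_n$ and
$x_{n+1}\in C_n\cap Q_n$ for all $n$;
\item[(ii)] of the monotone Q method if and only if the conditions in
(i) hold and $x_j\in Q_i$ for all $i<j$;
\item[(iii)] of the monotone C method, and likewise of the monotone CQ
method, if and only if the conditions in (i) hold and
$x_j\in C_i\cap Q_i$ for all $i<j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write an orbit as $x_{n+1}=P_{K_n}x_0$, and put $K_{-1}=C=Q_0$. The
variational characterization of the projection gives
$K_n\subset Q_{n+1}$. By induction, $F(T)\subset K_n\subset Q_{n+1}$ for
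all $n$. Necessity in (i) and (ii) follows. In (iii) we have
$K_n\subset C_n\cap K_{n-1}$, so
$x_j\in K_{j-1}\subset K_i\subset C_i\cap Q_i$ for $i<j$.

Conversely, take $C_n^*=C_n\cap Q_{n+1}$ in (i) and (ii), and
$C_n^*=\bigcap_{i\le n}(C_i\cap Q_{i+1})$ in (iii). These sets are
admissible, since $F(T)\subset C_n$ by nonexpansiveness. The
corresponding set $K_n$ contains $x_{n+1}$ and lies in $Q_{n+1}$. Hence
$P_{K_n}x_0=x_{n+1}$.
\end{proof}

In particular, \eqref{chain} holds for every $\{\alpha_n\}$. Expanding
the squares in \eqref{sets}, we see that for $z\in C$
\begin{align}
z\in C_n&\iff\langle x_n-Tx_n,x_n-z\rangle\ge
\tfrac12\alpha_n\|x_n-Tx_n\|^2,\label{Cn}\\
z\in Q_n&\iff\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2.\label{Qn}
\end{align}
Call an orbit \emph{bad} if it does not converge strongly to
$q=P_{F(T)}x_0$. For a bad orbit, \eqref{Qn} with $z=q$ shows that
$q\ne x_0$. After a translation and a dilation we shall therefore assume
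that $x_0=0$ and $\|q\|=1$, and we write
\[
t_n=\|x_n\|^2,\qquad\delta_n=t_{n+1}-t_n,\qquad
\theta(i,j)=\langle x_i-Tx_i,x_i-x_j\rangle .
\]

\begin{lemma}\label{bad}
For a bad orbit of any of the four methods, $0=t_0<t_1<\dots\le1$, and
there is $c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] If $x_j\in Q_i$, then $\|x_j-x_i\|^2\le t_j-t_i$ and
$\theta(i,j)\le2\sqrt{t_j-t_i}$.
\item[(ii)] If $x_j\in C_i$, then $\theta(i,j)\ge c\alpha_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{Qn}, $\{t_n\}$ is nondecreasing and $\|x_n-q\|^2\le1-t_n$.
Hence $\|x_n-Tx_n\|\le2\|x_n-q\|\le2$, and (i) follows from \eqref{Qn}.
Since the orbit is bad, $\lim t_n<1$. Every fixed point has norm at
least one, so neither a term of the orbit nor a weak cluster point is
fixed. Demiclosedness now gives $\inf_n\|x_n-Tx_n\|>0$, and (ii) follows
from \eqref{Cn}. Taking $j=i+1$ in (i) and (ii) shows that $\delta_i>0$.
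\end{proof}

The next lemma is an endpoint form of Young's estimate \cite{Young}.

\begin{lemma}\label{young}
Let $\{x_n\}$ be a bad orbit of the monotone Q method. For a chain
$n_0<\dots<n_m$ with $m\ge1$, put $\tau_k=t_{n_{k+1}}-t_{n_k}$ and
$\tau=\sum_{k<m}\tau_k$. Then
\[
\sum_{k<m}\theta(n_k,n_{k+1})\le
2\sqrt\tau+3\min\Big\{\sum_{k<m}\psi(\tau_k),\ \tau\log(em)\Big\}.
\]
\end{lemma}

\begin{proof}
The mapping $I-T$ is $2$-Lipschitz. Thus, for $i\le j\le k$,
\begin{equation}\label{three}
\begin{aligned}
\theta(i,j)+\theta(j,k)-\theta(i,k)
&=\langle(I-T)x_j-(I-T)x_i,x_j-x_k\rangle\\
&\le2\sqrt{(t_j-t_i)(t_k-t_j)}\le t_k-t_i .
\end{aligned}
\end{equation}
We prove by induction on $m\ge0$ that
\begin{equation}\label{entropy}
\sum_{k<m}\theta(n_k,n_{k+1})\le
\theta(n_0,n_m)+3\sum_{k<m}\tau_k\log\frac{e\tau}{\tau_k}.
\end{equation}
For $m=0$ both sides vanish. For $m\ge1$, let $l$ be the largest index
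with $t_{n_l}-t_{n_0}\le\tau/2$. Then $l<m$ and
$t_{n_m}-t_{n_{l+1}}\le\tau/2$. Apply the induction hypothesis to the
chains $n_0,\dots,n_l$ and $n_{l+1},\dots,n_m$, and then use
\eqref{three} twice. The left side of \eqref{entropy} is at most
\[
\theta(n_0,n_m)+2\tau+3\sum_{k\ne l}\tau_k\log\frac{e\tau}{2\tau_k}.
\]
Since $3\log2>2$, we have
$2\tau\le3(\tau-\tau_l)\log2+3\tau_l\log(e\tau/\tau_l)$. This proves
\eqref{entropy}.

The last sum in \eqref{entropy} is at most $\sum\psi(\tau_k)$ because
$\tau\le1$, and at most $\tau\log(em)$ by Jensen's inequality. Finally,
$\theta(n_0,n_m)\le2\sqrt\tau$.
\end{proof}

For the examples we need a curve that realizes the logarithmic term
between \emph{every} two of its points. Lacunary series were already
used in the borderline case by Young \cite{Young}, and related curves in
the Heisenberg group were studied by Kozhevnikov \cite{Koz}. The
function $v$ below is modelled on Bony's paraproduct \cite{Bony}.

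\begin{lemma}\label{curve}
There are functions $u:[0,1]\to\mathbb C$ and $v:[0,1]\to\R$ such that,
for $0\le s\le t\le1$ and $\tau=t-s$,
\begin{gather}
|u(t)-u(s)|\le4\sqrt\tau,\qquad|v(t)-v(s)|\le4\sqrt\tau,\label{holder}\\
v(t)-v(s)+\im\big(\overline{u(s)}u(t)\big)\ge
\tfrac19\psi(\tau)-3\tau .\label{area}
\end{gather}
\end{lemma}

\begin{proof}
Put $f_k(t)=8^{-k}\exp(\ii\,64^kt)$ and
\[
u=\sum_{k\ge0}f_k,\qquad v=-\im\sum_{0\le k<l}\overline{f_k}f_l .
\]
We may assume $\tau>0$. Let $N\ge0$ be the largest integer with
$64^N\tau\le1$. The numbers $d_k=|f_k(t)-f_k(s)|$ satisfy
$d_k\le8^{-k}\min\{64^k\tau,2\}$, so
\[
\sum_kd_k\le\tfrac87\,8^N\tau+\tfrac{16}7\,8^{-N-1}
\le\tfrac{24}7\sqrt\tau .
\]
The increments of $u$ and $v$ are bounded by $\sum d_k$ and
$\frac87\sum d_k$, respectively. This gives \eqref{holder}.

Next, write
\[
\im\big(\overline{u(s)}u(t)\big)
=\im\sum_{k,l}\overline{f_k(s)}\big(f_l(t)-f_l(s)\big).
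\]
The term with $k=l$ contributes $64^{-k}\sin(64^k\tau)$. A term with
$k>l$ has modulus $8^{-k}d_l$. A term with $k<l$, combined with the
corresponding term of $v(t)-v(s)$, becomes
$\overline{(f_k(s)-f_k(t))}f_l(t)$, which has modulus $8^{-l}d_k$.
Summing over the larger index, we find that the left side of
\eqref{area} is at least
\[
\sum_{k\ge0}64^{-k}\Big(\sin(64^k\tau)-\tfrac27\min\{64^k\tau,2\}\Big).
\]
Each term with $k\le N$ is at least $\tau/2$, because
$\sin x\ge\frac56x$ on $[0,1]$. The remaining terms add up to at least
$-\frac{11}7\cdot\frac{64}{63}\,64^{-N-1}\ge-2\tau$. Since
$N+1\ge\log(1/\tau)/\log64$ and $2\log64<9$, we obtain \eqref{area}.
\end{proof}

Identify $\R^4$ with $\mathbb C\times\R\times\R$. Put $p=(0,1,0)$ and
\begin{equation}\label{map}
S(\xi,\eta,\zeta)=(\ii\xi,1,0),\qquad
T_\varepsilon=(1-\varepsilon)I+\varepsilon S\qquad
(0<\varepsilon\le\tfrac16).
\end{equation}
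The mapping $S$ is nonexpansive and fixes $p$. The affine mapping
$T_\varepsilon$ has Lipschitz constant
$\sqrt{(1-\varepsilon)^2+\varepsilon^2}<1$, so
$F(T_\varepsilon)=\{p\}$. For $x=(\xi,\eta,\zeta)$ and
$x'=(\xi',\eta',\zeta')$,
\begin{equation}\label{form}
\langle x-Sx,x-x'\rangle
=\langle x,x-x'\rangle+\eta'-\eta+\im(\overline\xi\xi').
\end{equation}

\begin{lemma}\label{test}
Let $T=T_\varepsilon$ and $x_0=0$. For $n\ge1$, let
$x_n=(\xi_n,\eta_n,\zeta_n)$ satisfy $\|x_n\|^2\le\frac13\le\eta_n$.
Then $\inf_n\|x_n-p\|>0$, $p\in Q_n$ for all $n$, and
$x_j\in C_0\cap Q_0$ for $j\ge1$. Moreover, $x_j\in C_i$ whenever
\begin{equation}\label{enough}
\langle x_i-Sx_i,x_i-x_j\rangle\ge2\varepsilon\alpha_i .
\end{equation}
\end{lemma}

\begin{proof}
We have $\|x_n-p\|\ge1-3^{-1/2}$ and
$\langle p-x_n,x_n\rangle\ge0$, which give the first two assertions. By
\eqref{Qn}, $\|x_n-p\|\le1$, and so $\|x_n-Sx_n\|\le2$. As
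$I-T=\varepsilon(I-S)$, the last assertion follows from \eqref{Cn}. For
$i=0$, the left side of \eqref{enough} is
$\eta_j\ge\frac13\ge2\varepsilon\alpha_0$. Finally, $Q_0=C$.
\end{proof}

\begin{lemma}\label{lift}
Let $\{t_n\}\subset[0,1]$ be nondecreasing, $\{h_n\}\subset\R$ and
$K>0$. Assume that $|h_j-h_i|\le K\sqrt{t_j-t_i}$ for all $i<j$, and
consider the inequality
\begin{equation}\label{scalar}
\alpha_i\le h_j-h_i+K\psi(t_j-t_i).
\end{equation}
If \eqref{scalar} holds whenever $j=i+1$, then the monotone Q method has
a bad orbit for some $T_\varepsilon$ on $C=\R^4$. If it holds for all
$i<j$, then the same is true of the monotone C and monotone CQ methods.
\end{lemma}

\begin{proof}
We may assume $h_0=0$. Let $\lambda>0$ be small. Put $x_0=0$ and, for
$n\ge1$, let $x_n=(\lambda u(t_n),\eta_n,\zeta_n)$, where
\[
\eta_n=\tfrac12+\lambda^2\Big(v(t_n)+\frac{h_n}{9K}+17t_n\Big)
\]
and $\zeta_n>0$ is determined by
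$\|x_n\|^2=\frac5{16}+17\lambda^2t_n$. Below, implied constants do not
depend on $\lambda$ or on the indices. We have
$\eta_n=\frac12+O(\lambda^2)$ and
\[
\zeta_n^2=\tfrac5{16}+17\lambda^2t_n-\lambda^2|u(t_n)|^2-\eta_n^2
=\tfrac1{16}+O(\lambda^2).
\]
So for small $\lambda$ the points are well defined, $\zeta_n\ge\frac18$,
and Lemma \ref{test} applies.

Let $1\le i<j$ and $\tau=t_j-t_i$. By \eqref{holder} and the assumption
on $\{h_n\}$, both $\eta_j-\eta_i$ and $\zeta_j^2-\zeta_i^2$ are
$O(\lambda^2\sqrt\tau)$. Hence so is $\zeta_j-\zeta_i$. For small
$\lambda$, which we now fix,
\[
\|x_j-x_i\|^2\le\big(16\lambda^2+O(\lambda^4)\big)\tau
\le17\lambda^2\tau=\|x_j\|^2-\|x_i\|^2 .
\]
Thus $x_j\in Q_i$. Furthermore,
$\langle x_i,x_i-x_j\rangle\ge\frac12(\|x_i\|^2-\|x_j\|^2)
=-\frac{17}2\lambda^2\tau$. From \eqref{form} and \eqref{area} we get
\[
\langle x_i-Sx_i,x_i-x_j\rangle\ge
\lambda^2\Big(\frac{h_j-h_i+K\psi(\tau)}{9K}
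+\big(17-\tfrac{17}2-3\big)\tau\Big).
\]
With $\varepsilon=\min\{\frac16,\lambda^2/(18K)\}$, every such pair that
satisfies \eqref{scalar} therefore satisfies \eqref{enough}. Lemmas
\ref{test} and \ref{orbits} complete the proof.
\end{proof}

\section{Main result}

For a finite interval $I\subset\N$ with $|I|\ge1$ elements, write
\[
\alpha(I)=\sum_{n\in I}\alpha_n,\qquad\ell(I)=\log(e|I|).
\]
Note that a bad orbit in $\R^d$ yields one in every $H$ with
$\dim H\ge d$, by regarding $C$ as a subset of $H$.

\begin{theorem}\label{main}
Let $\{\alpha_n\}\subset(0,1]$. Assume $\dim H\ge3$ in (i), and
$\dim H\ge4$ in (ii) and (iii).
\begin{enumerate}
\item[(i)] The CQ method is TRUE if and only if $\sum\alpha_n^2=\infty$.
\item[(ii)] The monotone Q method is TRUE if and only if
\begin{equation}\label{partition}
\sum_k\Big(\alpha(I_k)^2+\frac1{\ell(I_k)^2}\Big)=\infty
\end{equation}
for every partition of $\N$ into finite intervals $I_0,I_1,\dots$.
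\item[(iii)] The monotone C and monotone CQ methods fail to be TRUE if
and only if there are a nondecreasing sequence $\{t_n\}\subset[0,1]$ and
a constant $K>0$ such that every chain $n_0<\dots<n_m$ satisfies
\begin{equation}\label{chains}
\sum_{k<m}\alpha_{n_k}\le K\sqrt{t_{n_m}-t_{n_0}}
+K\sum_{k<m}\psi(t_{n_{k+1}}-t_{n_k}).
\end{equation}
\end{enumerate}
In each case, a method that is not TRUE has a bad orbit for one of the
contractions \eqref{map}, restricted to $\{\zeta=0\}$ in (i).
\end{theorem}

\begin{proof}
(i) For a bad orbit, Lemma \ref{bad} gives
$c\alpha_n\le2\sqrt{\delta_n}$. Since $\sum\delta_n\le1$, we get
$\sum\alpha_n^2<\infty$.

Conversely, suppose $\sum\alpha_n^2<\infty$. The three-dimensional space
$C=\{\zeta=0\}$ is invariant under $T_\varepsilon$. Put $x_0=0$ and, for
$n\ge1$,
\[
x_n=\Big(\lambda\exp\Big(\ii\sum_{k<n}\alpha_k\Big),\ \eta_n,\ 0\Big),
\qquad\eta_n=\tfrac12+\lambda^2\sum_{k<n}\alpha_k^2 .
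\]
Fix $\lambda>0$ so small that $\|x_n\|^2\le\frac13$ for all $n$. Then
$\frac12\le\eta_n<1$. For $n\ge1$, using \eqref{form} in the second
line,
\begin{align*}
\langle x_{n+1}-x_n,x_n\rangle
&=\lambda^2(\cos\alpha_n-1+\eta_n\alpha_n^2)\ge0,\\
\langle x_n-Sx_n,x_n-x_{n+1}\rangle
&=\lambda^2\big(1-\cos\alpha_n+(1-\eta_n)\alpha_n^2+\sin\alpha_n\big)
\ge\tfrac12\lambda^2\alpha_n .
\end{align*}
By Lemmas \ref{test} and \ref{orbits}, this is a bad orbit for
$\varepsilon=\lambda^2/4$.

(ii) Take a bad orbit and put $\delta(I)=\sum_{n\in I}\delta_n$. By
Lemmas \ref{bad} and \ref{young}, every finite interval satisfies
$c\alpha(I)\le2\sqrt{\delta(I)}+3\delta(I)\ell(I)$. Hence
\begin{equation}\label{short}
c\alpha(I)\le5\sqrt{\delta(I)}\qquad\text{if}\quad
\delta(I)\ell(I)^2\le1 .
\end{equation}
This applies in particular to singletons. Define $I_k$ recursively as
the shortest interval that starts at the first unused integer and
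satisfies $\delta(I_k)\ell(I_k)^2>1$. It exists because every $\delta_n$
is positive. Apply \eqref{short} to the last element of $I_k$ and to the
rest of $I_k$. This gives $c\alpha(I_k)\le10\sqrt{\delta(I_k)}$. Also
$\ell(I_k)^{-2}<\delta(I_k)$. So the series in \eqref{partition}
converges.

Conversely, suppose that the series converges for some partition. Put
\[
a_k=\alpha(I_k),\quad N_k=|I_k|,\quad
\omega_k=a_k^2+\ell(I_k)^{-2},\quad M=1+2\sum_k\omega_k .
\]
Define new sequences by $t_0=h_0=0$ and, for $n\in I_k$,
\[
t_{n+1}-t_n=\frac1M\Big(\frac{\omega_k}{N_k}+a_k\alpha_n\Big),\qquad
h_{n+1}-h_n=\alpha_n-\frac{a_k}{N_k}.
\]
Then $t_n\le1$. Since $\omega_k\le M$ and $\omega_k\ell(I_k)\ge a_k$,
\[
M\psi(t_{n+1}-t_n)\ge M\psi\Big(\frac{\omega_k}{MN_k}\Big)
\ge\frac{\omega_k\ell(I_k)}{N_k}\ge\frac{a_k}{N_k}.
\]
So \eqref{scalar} holds for $j=i+1$ and any $K\ge M$.

If $J=\{i,\dots,j-1\}\subset I_k$, then
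$h_j-h_i=\alpha(J)-a_k|J|/N_k$ is a difference of two numbers in
$[0,a_k]$. Therefore
\[
(h_j-h_i)^2\le a_k\alpha(J)+a_k^2|J|/N_k\le M(t_j-t_i).
\]
An arbitrary interval $J$ consists of whole intervals $I_k$, over which
the increment of $h$ is zero, and at most two partial ones. Hence
$|h_j-h_i|\le2\sqrt{M(t_j-t_i)}$ for all $i<j$. Lemma \ref{lift} with
$K=2M$ provides a bad orbit.

(iii) A bad orbit of either method is an orbit of the monotone Q method,
and it satisfies $x_j\in C_i$ for all $i<j$. Lemmas \ref{bad} and
\ref{young} give \eqref{chains} with $K=3/c$.

Conversely, assume \eqref{chains}. Define the weight of a chain as
\[
\sum_{k<m}\big(\alpha_{n_k}-K\psi(t_{n_{k+1}}-t_{n_k})\big),
\]
and let $h_j$ be the largest weight of a chain from $0$ to $j$, with
$h_0=0$. Let $i<j$. Appending $j$ to an optimal chain from $0$ to $i$
proves \eqref{scalar}. In particular,
$h_j-h_i\ge-2K\sqrt{t_j-t_i}$.

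For the opposite estimate, take an optimal chain from $0$ to $j$ and
split it at its first term $b\ge i$. Replacing $b$ by $i$ turns the
first part into a chain from $0$ to $i$. This does not decrease its
weight, because $\psi$ is increasing. So the first part has weight at
most $h_i$. By \eqref{chains}, the second part has weight at most
$K\sqrt{t_j-t_b}$. Thus $h_j-h_i\le K\sqrt{t_j-t_i}$, and Lemma
\ref{lift} applies with $2K$ in place of $K$.
\end{proof}

\begin{remark}
The general theorem \cite[Theorem 3.1]{HS}, without its error term,
admits all closed convex sets between $F(T)$ and
$\{z\in C:\|x_n-Tx_n\|\le\mu_n\|x_n-z\|\}$, and assumes that $\{\mu_n\}$
is bounded. If $\mu_n\ge2$ and $\alpha_n=2/\mu_n$, the latter set
contains $C_n$, by \eqref{Cn}. Part (i) therefore shows that the theorem
cannot be extended to any sequence $\mu_n\ge2$ with
$\sum\mu_n^{-2}<\infty$.
\end{remark}

\section{Applications of the main result}

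The criterion in Theorem \ref{main}(iii) involves an auxiliary sequence.
In this section we give tests that involve only $\{\alpha_n\}$.

\begin{theorem}\label{series}
Let $\{\alpha_n\}\subset(0,1]$.
\begin{enumerate}
\item[(i)] If \eqref{logtest} holds, then the three monotone methods are
TRUE in every $H$.
\item[(ii)] If $\sum_k\alpha_{n_k}/\log(k+2)=\infty$ for some
$n_0<n_1<\cdots$, then the monotone C and monotone CQ methods are TRUE
in every $H$.
\item[(iii)] If $\sum\alpha_n/\log(e/\alpha_n)<\infty$ and $\dim H\ge4$,
then none of the four methods is TRUE.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (i) and (ii) together, taking $n_k=k$ in (i). A bad orbit would
be an orbit of the monotone Q method with $x_{n_{k+1}}\in C_{n_k}$ for
all $k$. For $r\ge0$ put
\[
J_r=\{k:2^{2^r}\le k+2<2^{2^{r+1}}\},\qquad
\omega_r=\sum_{k\in J_r}(t_{n_{k+1}}-t_{n_k}).
\]
Then $\sum\omega_r\le1$ and $\ell(J_r)\le2^{r+2}$. By Lemmas \ref{bad}
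and \ref{young},
\[
c\sum_{k\in J_r}\frac{\alpha_{n_k}}{\log(k+2)}
\le\frac{2+3\cdot2^{r+2}\omega_r}{2^r\log2}.
\]
The right side is summable in $r$, contrary to the hypothesis.

For (iii), put $M=1+\sum\alpha_n/\log(e/\alpha_n)$, $t_0=0$ and
$t_{n+1}-t_n=\alpha_n/(M\log(e/\alpha_n))$. This increment is at most
$\alpha_n$. Hence, for $i<j$,
\[
M\psi(t_j-t_i)\ge M\psi(t_{i+1}-t_i)\ge\alpha_i .
\]
So \eqref{chains} holds with $K=M$. Now use Theorem \ref{main}(iii) and
\eqref{chain}.
\end{proof}

\begin{corollary}\label{monotone}
Let $\dim H\ge4$ and let $\{\alpha_n\}\subset(0,1]$ be nonincreasing.
Then each of the three monotone methods is TRUE if and only if
$\sum\alpha_n/\log(n+2)=\infty$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{series}(i). If the series converges, then
$(n+1)\alpha_n/\log(n+2)$ is bounded, because the terms are
nonincreasing. Hence $\log(e/\alpha_n)\ge\frac12\log(n+2)$ for large
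$n$, and Theorem \ref{series}(iii) applies.
\end{proof}

\section{Generalized CQ methods in dimensions at most three}

We now show that the dimensions in Theorem \ref{main} cannot be lowered.
The radial motion of a bad orbit has bounded variation, so what matters
is its motion along spheres centred at $x_0$. In $\R^3$ these spheres
are surfaces. The following lemma makes quantitative use of the
classical fact that a nonvanishing differential $1$-form in two
variables locally has an integrating factor.

\begin{lemma}\label{plane}
Let $b:\R^2\times\R\to\R^2$ be Lipschitz. Let $\{t_n\}\subset[0,1]$ be
strictly increasing, put $\delta_n=t_{n+1}-t_n$, and let $w_n\in\R^2$
satisfy $|w_j-w_i|^2\le t_j-t_i$ for $i<j$. If, for some $K\ge0$ and
all $n$,
\[
0\le\beta_n\le\langle b(w_n,t_n),w_{n+1}-w_n\rangle+K\delta_n,
\]
then $\sum\beta_n<\infty$.
\end{lemma}

\begin{proof}
After dividing by a constant, we may assume that $b$ is $1$-Lipschitz.
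Put $z_n=(w_n,t_n)$. This sequence is bounded, so
$R=\sup_n|b(z_n)|<\infty$. Fix $i$ and let
\[
\rho=|b(z_i)|,\qquad J=\{n\ge i:t_n-t_i\le\rho^2/16\}.
\]
For $n\in J$ we have $|w_n-w_i|\le\rho/4$ and $|z_n-z_i|\le\rho/2$. We
claim that there is $M$, depending only on $K$ and $R$, such that
\begin{equation}\label{claim}
\sum_{i\le n<m}\beta_n\le M\rho^2\qquad(m\in J).
\end{equation}

If $\rho=0$, then $J=\{i\}$ and there is nothing to prove. Otherwise
choose Cartesian coordinates $w=(\xi,\eta)$ in which $w_i=0$ and
$b(z_i)=(0,\rho)$. On the closed ball of radius $\rho/2$ about $z_i$,
the components of $b$ satisfy $|b_1|\le\rho/2\le b_2\le3\rho/2$. There
the function $a=-b_1/b_2$ satisfies $|a|\le1$ and is
$(4/\rho)$-Lipschitz. Composing with the projection onto the ball
extends $a$ to $\R^3$ with the same bounds.

Define $\Phi(\xi,\eta,t)=y(0)$, where $y$ solves
\[
y'(s)=a(s,y(s),t),\qquad y(\xi)=\eta .
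\]
By Gronwall's inequality, for $|\xi|\le\rho/4$ the difference quotients
of $\Phi$ in $\eta$ lie in $[1/e,e]$, and $\Phi$ is $e$-Lipschitz in
$t$. Also $|\Phi|\le|\xi|+|\eta|$.

Let $i\le n<m$. Dividing the hypothesis by $b_2(z_n)$ gives
\[
\eta_{n+1}-\eta_n-a(z_n)(\xi_{n+1}-\xi_n)
\ge\frac{2\beta_n}{3\rho}-\frac{2K\delta_n}\rho .
\]
Let $\eta^*$ be the value at $\xi_{n+1}$ of the solution through
$(\xi_n,\eta_n)$ with parameter $t_n$. Then
$\Phi(\xi_{n+1},\eta^*,t_n)=\Phi(z_n)$. Along this solution
$|y'(s)-a(z_n)|\le8|s-\xi_n|/\rho$, so
\[
|\eta^*-\eta_n-a(z_n)(\xi_{n+1}-\xi_n)|\le4\delta_n/\rho .
\]
Thus $\rho(\eta_{n+1}-\eta^*)\ge\frac23\beta_n-(2K+4)\delta_n$, and the
properties of $\Phi$ yield
\[
\Phi(z_{n+1})-\Phi(z_n)\ge\frac{2\beta_n}{3e\rho}
-\frac{e(2K+4)\delta_n}\rho-e\delta_n .
\]
Sum over $i\le n<m$. Since $\Phi(z_i)=0$, $|\Phi(z_m)|\le\rho/2$,
$t_m-t_i\le\rho^2/16$ and $\rho\le R$, we obtain \eqref{claim}.

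If $J$ is infinite, then \eqref{claim} proves the lemma. Otherwise let
$m=\max J$. Then $\rho^2<16(t_{m+1}-t_i)$ and
$\beta_m\le\frac32\rho\sqrt{\delta_m}+K\delta_m$, whence
\[
\sum_{i\le n\le m}\beta_n\le(16M+6+K)(t_{m+1}-t_i).
\]
Start with $i=0$, and repeat the argument with $m+1$ in place of $i$.
Either an infinite $J$ occurs, or the last estimates telescope to
$\sum\beta_n\le16M+6+K$.
\end{proof}

\begin{theorem}\label{low}
Let $\{\alpha_n\}\subset(0,1]$. The condition $\sum\alpha_n=\infty$ is
necessary and sufficient
\begin{enumerate}
\item[(i)] for each of the four methods to be TRUE, if $1\le\dim H\le2$;
\item[(ii)] for each of the three monotone methods to be TRUE, if
$\dim H=3$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $C=\R$ and $T\equiv1$, the sequence
$x_n=1-\prod_{k<n}(1-\alpha_k/2)$ is an orbit of all four methods. It is
bad if $\sum\alpha_n<\infty$. This proves necessity.

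For sufficiency, take a bad orbit. We must show that
$\sum\alpha_n<\infty$. Let $g=I-TP_C$, a Lipschitz extension of $I-T$
to $H$.

(i) We may assume $H=\R^2$ and $q=(1,0)$. Since $q\in Q_n$, we have
$\langle x_n,q\rangle\ge t_n\ge t_1>0$ for $n\ge1$. So
$x_n=\Psi(\phi_n,t_n)$, where
\[
\Psi(\phi,t)=\sqrt t\,(\cos\phi,\sin\phi),\qquad
(\phi,t)\in[-\tfrac\pi2,\tfrac\pi2]\times[t_1,1].
\]
Moreover,
$\frac2\pi\sqrt{t_1}\,|\phi_{n+1}-\phi_n|\le\|x_{n+1}-x_n\|
\le\sqrt{\delta_n}$. The function
$b=-\langle g\circ\Psi,\partial_\phi\Psi\rangle$ is Lipschitz on this
rectangle. Put $B(\phi,t)=\int_0^\phi b(s,t)\,ds$. By Taylor's formula
for $\Psi$ and the Lipschitz property of $b$,
\begin{align*}
c\alpha_n\le\theta(n,n+1)
&=b(\phi_n,t_n)(\phi_{n+1}-\phi_n)+O(\delta_n)\\
&=B(\phi_{n+1},t_{n+1})-B(\phi_n,t_n)+O(\delta_n).
\end{align*}
As $B$ is bounded and $\sum\delta_n\le1$, we get $\sum\alpha_n<\infty$.

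(ii) By Lemmas \ref{orbits} and \ref{bad},
$\|x_j-x_i\|^2\le t_j-t_i$ for all $i<j$. So the orbit converges, and in
suitable coordinates its limit is $(0,0,r)$ with $r>0$. Let $w_n$
consist of the first two coordinates of $x_n$, and put
$\Psi(w,t)=(w,\sqrt{t-|w|^2})$. Choose a closed ball about $(0,0,r^2)$
on which $t>|w|^2$. For large $n$, the point $(w_n,t_n)$ lies in this
ball and $x_n=\Psi(w_n,t_n)$. The field
$b=-(D_w\Psi)^{\mathsf T}(g\circ\Psi)$ is Lipschitz on the ball, and we
extend it to $\R^3$ by projection. For large $n$, Taylor's formula gives
\[
c\alpha_n\le\theta(n,n+1)
=\langle b(w_n,t_n),w_{n+1}-w_n\rangle+O(\delta_n).
\]
Lemma \ref{plane}, applied to a tail of the sequence, shows that
$\sum\alpha_n<\infty$.
\end{proof}

\section{Relations among the four methods}

We can now decide, in every dimension, which of the implications
\eqref{chain} can be reversed.

\begin{theorem}
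Let $\mathcal A_{\rm CQ}$, $\mathcal A_{\rm mQ}$, $\mathcal A_{\rm mC}$
and $\mathcal A_{\rm mCQ}$ be the sets of sequences in $(0,1]$ for which
the CQ, monotone Q, monotone C and monotone CQ methods, respectively,
are TRUE in $H$. Let $\mathcal A$ be the set of sequences in $(0,1]$
with divergent sum. Then
\[
\begin{array}{ll}
\mathcal A_{\rm CQ}=\mathcal A_{\rm mQ}=\mathcal A_{\rm mC}
=\mathcal A_{\rm mCQ}=\mathcal A&\text{if }1\le\dim H\le2,\\[3pt]
\mathcal A_{\rm CQ}\subsetneq\mathcal A_{\rm mQ}=\mathcal A_{\rm mC}
=\mathcal A_{\rm mCQ}=\mathcal A&\text{if }\dim H=3,\\[3pt]
\mathcal A_{\rm CQ}\subsetneq\mathcal A_{\rm mQ}\subsetneq
\mathcal A_{\rm mC}=\mathcal A_{\rm mCQ}\subsetneq\mathcal A
&\text{if }\dim H\ge4.
\end{array}
\]
\end{theorem}

\begin{proof}
The inclusions and equalities follow from \eqref{chain} and Theorem
\ref{low}, whose one-dimensional example embeds in every $H$. Three
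sequences prove strictness.

(1) Let $\dim H\ge3$ and $\alpha_n=1/(n+1)$. This sequence belongs to
$\mathcal A_{\rm mQ}$ by Theorem \ref{series}(i). It does not belong to
$\mathcal A_{\rm CQ}$, by Theorem \ref{main}(i).

(2) Let $\dim H\ge4$. Put $\alpha_n=1/(k+1)$ if $n=2^k$, $k\ge0$, and
$\alpha_n=2^{-n}$ otherwise. Theorem \ref{series}(ii) with $n_k=2^k$
shows that this sequence belongs to $\mathcal A_{\rm mC}$. Partition
$\N$ into $\{0\}$ and the intervals $I_k=\{2^k,\dots,2^{k+1}-1\}$. Then
$\alpha(I_k)\le2/(k+1)$ and $\ell(I_k)=1+k\log2$, so the series in
\eqref{partition} converges. By Theorem \ref{main}(ii), the sequence
does not belong to $\mathcal A_{\rm mQ}$.

(3) Let $\dim H\ge4$ and $\alpha_n=1/((n+2)\log(n+2))$. This sequence
belongs to $\mathcal A$. By Corollary \ref{monotone}, it does not belong
to $\mathcal A_{\rm mC}$.
\end{proof}

\end{document}
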